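# Exact identification of finite-size nonlinear systems from their unpredictable components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive principal component analysis (PredPCA) identifies canonical nonlinear systems without spurious solutions. Its estimates carry a linearization error that training data cannot reduce, and that is guaranteed to be small only when the hidden state is high-dimensional and the hidden bases are far more numerous still. We remove this error for a dense class of unknown activation functions, the inverses of increasing polynomials. Our scheme, predictive minor component analysis (PredMCA), finds the polynomials of the next input that cannot be predicted and reads the system from their coefficients. It uses only matrix decompositions and linear equations. For any state dimensionality, one redundant basis suffices to estimate the optimal linear state predictor, the system parameters and the activation functions with error of order $T^{-1/2}$ from $T$ noisy observations. The mixing matrix and both noise distributions are unknown. Every moment of both noises is estimated at the same rate, a question left open for PredPCA. For saturating activations such as tanh, we prove exact identifiability at finite size, without a closed-form estimator.

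---

A learner that receives a noisy sequence of inputs would like to recover the hidden states and the rules that generated it. An ideal method would be exact in the limit of many samples, tolerate noise of unknown distribution, and have no local minima. Earlier work on nonlinear systems falls into three groups, each of which gives up part of this.

(1) Spectral and convex methods have global guarantees. Isomura and Toyoizumi [1] showed, using their asymptotic linearization theorem [2], that PredPCA estimates the hidden states and transition matrix of a canonical system with error

$$\mathcal O(T^{-1/2})+\mathcal O(\sigma_x),\qquad \sigma_x=\mathcal O\big(\sqrt{N_x/N_\psi}\big)+\mathcal O\big(N_x^{-1/2}\big). \tag{1}$$

Here $N_x$ and $N_\psi$ count the hidden states and bases. The guarantee needs $N_\psi\gg N_x\gg1$, weakly dependent state elements and well-conditioned mixing. A recent convex method competes with the best linear observer of a nonlinear system [3], but does not recover its state. Moment methods learn polynomial generators when the latent distribution is prescribed [4].

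(2) Identifiability theorems are exact and allow general injective observation maps. Observation noise of unknown distribution can be separated from a dependent signal [5,6]. States driven by Gaussian process noise are identifiable up to an affine map, from noise-free inputs [7] or through a given observation kernel [8]. The accompanying estimators rely on nonconvex optimization and come without convergence rates for the system parameters.

(3) Post-nonlinear methods exploit redundancy among the bases. Lyu and Fu [9] remove unknown activations by using the null space of the first-layer weights, an idea on which we build. They assume that the bases are observed directly, unmixed and noise-free, and that $N_\psi\le N_x(N_x+1)/2$. Their criterion is also nonconvex.

Here we obtain all three properties for activations with a polynomial inverse. The term $\mathcal O(\sigma_x)$ in equation (1) disappears for every $N_\psi>N_x\ge1$, without conditions on the dependence among state elements or on the conditioning of the mixing. To our knowledge, this is the first estimator for such systems that is both free of local minima and consistent at the parametric rate.

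## RESULTS

**Predictive minor component analysis (PredMCA)**

We consider the canonical system

$$s_t=A\psi_t+\omega_t,\qquad x_{t+1}=B\psi_t+b+z_t,\qquad \psi_{t,i}=\rho_i(R_ix_t+r_i). \tag{2}$$

Here $s_t\in\mathbb R^{N_s}$ is the input, $x_t\in\mathbb R^{N_x}$ the hidden state, $\psi_t=\psi(x_t)\in\mathbb R^{N_\psi}$ the vector of bases, and $R_i$ the $i$-th row of a matrix $R$. The white noises $\omega_t$ and $z_t$ have zero mean. This is the two-layer system of [1], with its second-layer matrix absorbed into $A$ and $B$ and with the activation allowed to vary between bases. Only $s_t$ is observed. We write $\langle\cdot\rangle$ for the true expectation.

Suppose that $\rho_i=q_i^{-1}$, where $q_i$ is an unknown polynomial of degree $p\ge3$ with positive derivative. An example is the inverse of $y+y^3$, an odd, compressive activation of the kind treated in [1]. Every continuous nondecreasing activation is a limit of such functions, uniformly on bounded intervals (Methods A).

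Because $N_\psi>N_x$, there is a nonzero vector $c$ with $R^\top c=0$. Hence $\sum_ic_iq_i(\psi_{t,i})$ is constant in time. Observation noise destroys this identity but leaves a trace of it. Let $v_t=\psi_t+e_t$ be the input after linear unmixing. There is a polynomial $Q_i$, with the same leading term as $q_i$, such that $\langle Q_i(y+e_{t,i})\rangle=q_i(y)$ for every $y$. In the example,

$$Q_i(v)=v^3+\big(1-3\langle e_{t,i}^2\rangle\big)v-\langle e_{t,i}^3\rangle .$$

It follows that

$$F(v_{t+1})=\sum_ic_iQ_i(v_{t+1,i}) \tag{3}$$

is uncorrelated with every function of the past. We prove the converse: apart from constants, these are the only unpredictable polynomials of degree at most $p$ (Methods B, C). They can therefore be found as the null space of a lagged covariance matrix, before the unmixing or the noise is known.

PredMCA proceeds as follows.

1. Extract the predictable subspace of the input, as PredPCA does.
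2. Compute the lowest-degree unpredictable polynomials on this subspace.
3. Unmix the bases by diagonalizing two Hessians of the leading part of one such polynomial.
4. Read off the polynomials $Q_i$.
5. Solve a linear system for the noise cumulants.
6. Compute the remaining parameters from noise-corrected moments.

Methods C–E define each step. Several ingredients are classical: polynomial bias correction and instrumental variables [10,11], simultaneous diagonalization and its use for sums of powers [12,13], and randomly chosen exponential instruments [14]. Step 5 is a nonlinear counterpart of Kotlarski's identity [15].

**Main analytical results**

We call two systems *equivalent* if they differ only by an invertible affine change of $x_t$, a permutation and rescaling of the bases, and affine changes of the arguments of the $\rho_i$, with the compensating changes of parameters. Equivalent systems generate the same inputs.

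Assumptions (A1)–(A4) are listed in Methods A. Besides the form of $\rho_i$, they ask for $N_\psi>N_x$, full-rank $A$ and $B$, generic first-layer weights, light-tailed noise with nondegenerate $z_t$, and a mixing steady state.

**Theorem 1.** *Assume (A1)–(A4). For almost every draw of the auxiliary random numbers used by PredMCA, the following hold as $T\to\infty$, for a fixed system equivalent to the true one.*

*(i) The integers $N_\psi$, $N_x$ and $p$ are recovered with probability tending to one.*

*(ii) The estimators of $A$, $B$, $b$, $R$, the coefficients of the $q_i$, and each fixed moment of $(\psi_t,\psi_{t+1})$, $\omega_t$ and $z_t$ have error $\mathcal O_P(T^{-1/2})$.*

*(iii) There is a polynomial map $D$ with $\langle D(s_t)\mid x_t\rangle=x_t$, whose coefficients are estimated with error $\mathcal O_P(T^{-1/2})$.*

*(iv) Let $\phi_t$ stack finitely many current and past inputs, with $\Sigma_\phi=\langle\phi_t\phi_t^\top\rangle$ invertible. For each $k\ge1$, the estimated state predictor satisfies*

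$$\mathbf x_{t+k|t}=\langle x_{t+k}\phi_t^\top\rangle\Sigma_\phi^{-1}\phi_t+\mathcal O_P(T^{-1/2}). \tag{4}$$

Equation (4) is equation (21) of [1] without its linearization error. Part (ii) likewise removes the linearization errors from the parameter estimates (**Table 1**). It also supplies the noise moments of third and higher order, whose identification is left open in Methods F of [1]. Under (A3), these moments determine both noise distributions. Part (iii) gives the state itself when observation noise is absent.

The rate cannot be improved. Take standard Gaussian $\omega_t$ and replace $A$ by $A+T^{-1/2}\Delta$, where $\Delta$ turns one column. The Kullback–Leibler divergence between the two laws of $(x_t,s_t)_{t\le T}$ is the constant $\langle|\Delta\psi_t|^2\rangle/2$. Thus no test separates them with vanishing error, even if the states are revealed.

**PredMCA extends beyond canonical dynamics**

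Identification outside the canonical class was observed numerically in [1]. Our argument proves it under a nondegeneracy condition on the transition.

**Corollary.** *Replace $B\psi_t+b$ in equation (2) by any measurable function $f(x_t)$. Keep the other assumptions, and suppose that $x_t$ has an exponential moment and that the support of $f(x_t)$ has nonempty interior. Then all conclusions of Theorem 1 that do not involve $B$, $b$ or $z_t$ remain true. If $f$ agrees on the support of $x_t$ with a polynomial of known degree, then its coefficients and each moment of $z_t$ are also estimated with error $\mathcal O_P(T^{-1/2})$.*

**Saturating activations are also exactly identifiable**

Bounded activations have no polynomial inverse, so Theorem 1 does not cover them. The input distribution nevertheless determines the system at finite size.

**Theorem 2.** *Consider stationary systems (2) that satisfy (A1) with $N_x\ge2$, together with the following conditions.*

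- *Each $\rho_i$ is continuous, strictly increasing and bounded.*
- *The noise $z_t$ has full support, and the image of $x\mapsto B\psi(x)$ has nonempty interior.*
- *Either $z_t$ is Gaussian, or each $\rho_i$ extends to a bounded holomorphic function on a strip around the real axis.*

*Any two such systems with the same law of $(s_t,s_{t+1})$ have the same dimensionalities and are equivalent, noise distributions included.*

The strip condition holds for tanh, erf and arctan. The activations need not be known, and $\omega_t$ may have any zero-mean distribution. The proof is in Methods G.

## DISCUSSION

PredPCA selects the state by its variance among the predictable components. At finite size this cannot reproduce the state, because no nonconstant linear function of our bases is affine in $x_t$ (Lemma 1). PredMCA uses an exact algebraic constraint instead. Temporal dependence separates this constraint from the noise, and its leading terms reveal the mixing.

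The results have limits. Theorem 1 does not contain the theorem of [1], which gives approximate recovery for general odd activations in large systems. For tanh, Theorem 2 gives exact identifiability but neither a rate nor a spectral estimator. The constants in Theorem 1 depend on the system, so density of our class does not transfer the rate to its limits. Finally, the computation is linear in $T$ and polynomial in the dimensions for fixed $p$ and moment order, but it uses about $\binom{N_\psi+p}{p}$ features. This restricts its practical use to low degrees.

## METHODS

Methods A states the assumptions. Methods B and C characterize the unpredictable polynomials. Methods D and E recover the system from exact moments, and Methods F passes to finite samples. Methods G proves Theorem 2. We abbreviate $d=N_x$, $n=N_\psi$ and $f(x)=B\psi(x)+b$.

**A. System**

Throughout, $(\omega_t)$ and $(z_t)$ are zero-mean i.i.d. sequences, $(\omega_t)$ is independent of the state process, and $z_t$ is independent of $(x_k)_{k\le t}$. Theorem 1 assumes the following.

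(A1) $N_s\ge n>d\ge1$. The matrix $A$ has full column rank, $B$ has full row rank, and any $d$ rows of $R$ are linearly independent.

(A2) $\rho_i=q_i^{-1}$, where the $q_i$ are real polynomials of a common degree $p\ge3$ and $q_i'>0$ on $\mathbb R$. In particular, $p$ is odd. Let $V_i\subset\mathbb C$ be the finite set of critical values of $q_i$. If $d=1$, we also require the sets $(V_i-r_i)/R_i$ to be pairwise disjoint.

(A3) $\langle e^{\delta|\omega_t|}\rangle$ and $\langle e^{\delta|z_t|}\rangle$ are finite for some $\delta>0$. The support of $z_t$ has nonempty interior.

(A4) The process $(x_t)$ is stationary and strongly mixing at a geometric rate.

The conditions on $R$ and $r$ hold almost surely for the Gaussian weights of [1]. Since $|f(x)|=\mathcal O(1+|x|^{1/p})$, there is a constant $K$ with

$$|x_{t+1}|\le|x_t|/2+K+|z_t|.$$

If $z_t$ has a positive continuous density, this drift inequality makes the chain geometrically ergodic [16], so its steady state satisfies (A4). In any steady state, iterating it gives $|x_t|\le\sum_{j\ge0}2^{-j}(K+|z_{t-1-j}|)$. By convexity, $x_t$ has an exponential moment, and so do $\psi_t$ and $s_t$.

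The support of $x_t$ contains a translate of that of $z_t$, so it has interior. Passing to an equivalent system, we may therefore assume in Methods B–F that

$$\langle x_t\rangle=0,\qquad\langle x_tx_t^\top\rangle=I,\qquad r=0,\qquad q_i\text{ is monic}. \tag{5}$$

Thus $q_i(\psi_i(x))=R_ix$. The map $\psi$ is real-analytic and injective.

To see that the class of activations is dense, first approximate a continuous nondecreasing activation by a smooth one with positive derivative. On a compact interval, approximate the square root of the derivative of its inverse by a nonconstant polynomial $\pi$. An antiderivative of $\pi^2+\epsilon$ then approximates the inverse and has the required form.

**B. The bases satisfy no unexpected polynomial relations**

**Lemma 1.** *Let $P$ be a polynomial in $n$ variables such that $P(\psi(x))$ is affine in $x$ on a nonempty open set.*

*(a) If $P$ has degree less than $p$ in each variable, then $P$ is constant.*

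*(b) If $P$ has total degree at most $p$, then $P(y)=c_0+\sum_ic_iq_i(y_i)$.*

*Proof.* (a) We use the classical monodromy argument for coverings with disjoint branch points. By analyticity, $P\circ\psi$ is affine on $\mathbb R^d$. Choose a real line $x_0+\tau\nu$ with all $R_i\nu\ne0$ such that the finite sets

$$E_i=\{\tau\in\mathbb C:R_i(x_0+\tau\nu)\in V_i\}$$

are pairwise disjoint. For $d=1$ this is (A2). For $d\ge2$, fix $\nu$. A coincidence between a point of $E_i$ and a point of $E_j$ is an affine equation in $x_0$ with linear part $R_i/(R_i\nu)-R_j/(R_j\nu)$. This is nonzero by (A1), so a generic $x_0$ avoids all coincidences.

The roots $y_i$ of $q_i(y_i)=R_i(x_0+\tau\nu)$ form a $p$-sheeted covering of $\mathbb C\setminus E_i$. The covering is connected, since it is homeomorphic to $\mathbb C\setminus q_i^{-1}(V_i)$.

Fix a real $\tau_0$ outside $E=\bigcup_iE_i$. The fundamental group of $\mathbb C\setminus E$ is generated by simple loops from $\tau_0$, one around each point of $E$. A loop around a point of $E_i$ is contractible in $\mathbb C\setminus E_j$ for $j\ne i$, so it permutes only the roots of the $i$-th equation. The loops around $E_i$ generate the fundamental group of $\mathbb C\setminus E_i$, so they permute these roots transitively.

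Analytic continuation therefore carries $\psi(x_0+\tau_0\nu)$ to each of the $p^n$ tuples of roots. An affine function of $\tau$ is unchanged by continuation. Hence $P$ is constant on a grid with $p$ points in each coordinate. As its degree in each variable is less than $p$, it is constant.

(b) Let $c_i$ be the coefficient of $y_i^p$ in $P$, and apply (a) to $P-\sum_ic_iq_i(y_i)$. ∎

A first consequence is that **the support of $f(x_t)$ has interior**. The Jacobian of $f$ is $B\,\mathrm{diag}(1/q_i'(\psi_i))R$. By the Cauchy–Binet formula,

$$\det\Big(\frac{\partial f}{\partial x}\Big)\prod_iq_i'(\psi_i)=\sum_{|I|=d}\det B_I\,\det R_I\prod_{i\notin I}q_i'(\psi_i),$$

where $B_I$ and $R_I$ consist of the columns and rows indexed by $I$. The products on the right have distinct leading monomials, and some coefficient is nonzero by (A1). The right side is thus a nonzero polynomial in $\psi$, of degree less than $p$ in each variable. By Lemma 1(a), it vanishes on no open set. So $f$ is locally invertible at some interior point of the support of $x_t$, which proves the claim.

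The next lemma shows that process noise cannot hide a polynomial of the bases.

**Lemma 2.** *Let $G=P\circ\psi$ for a polynomial $P$. If $\langle G(x_{t+1})\mid x_t\rangle=0$ almost surely, then $G\equiv0$.*

*Proof.* Put $H(m)=\langle G(m+z_t)\rangle$. We first show that $H$ is analytic. For real $y$, consider the polynomial

$$\zeta\mapsto\frac{q_i(y+\zeta)-q_i(y)}{q_i'(y)}=\zeta+\sum_{j\ge2}\frac{q_i^{(j)}(y)}{j!\,q_i'(y)}\zeta^j .$$

Its coefficients are bounded uniformly in $y$. On a disc $|\zeta|\le\delta_0$ independent of $y$, its derivative is therefore within $1/2$ of $1$. It is injective there, and its image contains the disc of radius $\delta_0/2$. Since $\min_{\mathbb R}q_i'>0$, the function $\rho_i$ extends holomorphically to a strip around $\mathbb R$, with at most linear growth.

Hence $G$ is holomorphic with polynomial growth in a tube around $\mathbb R^d$, and by (A3) so is $H$. The hypothesis says that $H$ vanishes on the support of $f(x_t)$. This set has interior, so $H\equiv0$.

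Suppose that $G\not\equiv0$. Choose $\nu_0$ with all $R_i\nu_0\ne0$. For $\epsilon>0$, the number $\eta_i=\epsilon\,\psi_i(\epsilon^{-p}\nu)$ is the unique real solution of

$$\epsilon^pq_i(\eta_i/\epsilon)=R_i\nu .$$

The left side is a polynomial in $(\eta_i,\epsilon)$ that equals $\eta_i^p$ at $\epsilon=0$. The implicit function theorem, applied at the nonzero real root $(R_i\nu_0)^{1/p}$, extends $\eta_i$ analytically to a neighborhood of $(\epsilon,\nu)=(0,\nu_0)$. The same is then true of $\epsilon^{\deg P}G(\epsilon^{-p}\nu)$, which is not identically zero.

Take the first nonzero term of its expansion in $\epsilon$. We obtain an integer $\ell$ and an analytic function $g\not\equiv0$ such that

$$\epsilon^\ell G(\epsilon^{-p}\nu)\to g(\nu)\qquad(\epsilon\downarrow0),$$

uniformly on an open neighborhood of $\nu_0$. Choose $\nu_1$ in that neighborhood with $g(\nu_1)\ne0$. Then

$$\epsilon^\ell H(\epsilon^{-p}\nu_1)=\big\langle\epsilon^\ell G\big(\epsilon^{-p}(\nu_1+\epsilon^pz_t)\big)\big\rangle\to g(\nu_1).$$

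Indeed, the integrand converges uniformly on the event $|z_t|\le1/\epsilon$. The complementary event contributes $o(1)$, by polynomial growth and (A3). This contradicts $H\equiv0$. ∎

**C. Finitely many features detect the unpredictable polynomials**

Draw independent standard Gaussian vectors $\alpha_j$ and uniform phases $\beta_j$, independently of the data. Define the features $h_{t,j}=\cos(\alpha_j^\top s_t+\beta_j)$.

**Lemma 3.** *Fix a space, of dimension at most $M$, of centered variables $\Gamma(x_t)$ with $\Gamma$ polynomially bounded. For almost every draw, no nonzero member is uncorrelated with all of $h_{t,1},\dots,h_{t,M}$.*

*Proof.* For a nonzero member,

$$\big\langle\Gamma(x_t)e^{\mathrm i\alpha^\top s_t}\big\rangle=\big\langle\Gamma(x_t)e^{\mathrm i\alpha^\top A\psi_t}\big\rangle\big\langle e^{\mathrm i\alpha^\top\omega_t}\big\rangle .$$

Both factors are real-analytic in $\alpha$, by the exponential moments. The first is not identically zero, by uniqueness of Fourier transforms and injectivity of $A\psi$. The second equals one at the origin. The product is therefore nonzero for almost every $\alpha$, so the member is correlated with almost every feature. Consequently, each new feature almost surely lowers the dimension of the uncorrelated subspace, until that dimension is zero. ∎

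For any polynomial $P$, independence of the noises gives

$$\mathrm{Cov}\big(P(\psi_{t+1}),h_t\big)=\mathrm{Cov}\big(\langle P(\psi_{t+1})\mid x_t\rangle,h_t\big).$$

Suppose that $h_t$ contains at least $\binom{n+k}{k}-1$ features. For almost every draw, Lemmas 2 and 3 then give, for all $P$ of degree at most $k$,

$$\mathrm{Cov}\big(P(\psi_{t+1}),h_t\big)=0\iff P\circ\psi\text{ is constant}. \tag{6}$$

*Step 1.* Use $N_s$ features and form $\mathrm{Cov}(s_{t+1},h_t)=A\,\mathrm{Cov}(\psi_{t+1},h_t)$. By (6) and Lemma 1, this matrix has rank $n$ and the same column space as $A$. Let $\Pi$ be the orthogonal projector onto that space. Draw a Gaussian $n\times N_s$ matrix $J$ and set $u_t=J\Pi s_t$.

Almost surely $JA$ is invertible. Let $W=(JA)^{-1}$, with rows $w_i^\top$; this matrix is still unknown. Then

$$v_t:=Wu_t=\psi_t+e_t,\qquad e_t=WJ\Pi\omega_t .$$

Define $(SP)(y)=\langle P(y+e_t)\rangle$. The operator $S$ preserves the leading homogeneous part of a polynomial, so it is a degree-preserving linear bijection. It maps the polynomials in the single variable $y_i$ onto themselves. Put $Q_i=S^{-1}q_i$, which is monic of degree $p$.

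*Step 2.* For $k=1,2,\dots$, use $\binom{n+k}{k}$ features to compute

$$\mathcal N_k=\{F:\ \deg F\le k,\ F(0)=0,\ \mathrm{Cov}(F(u_{t+1}),h_t)=0\}.$$

This is the null space of the covariance matrix between the features and the monomials of $u_{t+1}$.

Write $F(u)=P(Wu)$. The covariance in the definition equals $\mathrm{Cov}(SP(\psi_{t+1}),h_t)$. For $k\le p$, equation (6) and Lemma 1(b) show that it vanishes exactly when $SP=c_0+\sum_ic_iq_i$ and $c^\top Rx$ is constant in $x$. Therefore, modulo constants,

$$\mathcal N_k=\{0\}\quad(k<p),\qquad\mathcal N_p=\Big\{\sum_ic_iQ_i(w_i^\top u):R^\top c=0\Big\}. \tag{7}$$

The first nonzero null space gives $p$, and $d=n-\dim\mathcal N_p$.

**D. One unpredictable polynomial determines the mixing**

*Step 3.* Project a standard Gaussian coefficient vector onto $\mathcal N_p$, and call the resulting polynomial $F$. Its vector $c$ in (7) has a density on $\ker R^\top$. By (A1), each row of $R$ lies in the span of the others, so no coordinate vanishes identically on this kernel. Hence all $c_i\ne0$ almost surely.

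The degree-$p$ part of $F$ is $\sum_ic_i(w_i^\top u)^p$. Let $\mathcal H(a)$ be its Hessian at $a$. For independent Gaussian points $a$ and $a'$, the matrix $\mathcal H(a')$ is almost surely invertible, and

$$\mathcal H(a)\mathcal H(a')^{-1}=W^\top\mathrm{diag}\bigg(\Big(\frac{w_i^\top a}{w_i^\top a'}\Big)^{p-2}\bigg)W^{-\top}. \tag{8}$$

The eigenvalues are real and almost surely distinct, and the eigenvectors are the $w_i$. Order them by eigenvalue and normalize them by $w_i^\top a'=1$.

This choice selects an order and a scale for the bases. Multiplying $\psi_i$ by $\lambda\ne0$ replaces $q_i(y)$ by $\lambda^pq_i(y/\lambda)$ and $R_i$ by $\lambda^pR_i$. Since $p$ is odd, the assumptions and (5) are preserved. We adopt this equivalent system, for which $W$ is now known. We also rotate $x_t$ so that the top $d\times d$ block of $R$ is lower triangular with positive diagonal.

Put $L=WJ\Pi$, so that $v_t=Ls_t$. We have $LA=I$, and the row space of $L$ is the column space of $A$. Hence $A=L^+$, the pseudoinverse of $L$.

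*Step 4.* In the coordinates $v$, the polynomial $F$ is $\sum_ic_iQ_i(v_i)$ plus a constant. The coefficient of $v_i^p$ is $c_i$, and the other powers of $v_i$ give $Q_i$ up to a constant. That constant is fixed by $\langle Q_i(v_{t,i})\rangle=R_i\langle x_t\rangle=0$.

From now on, write $F(v)=\sum_ic_iQ_i(v_i)$. It satisfies $SF(\psi_t)=c^\top Rx_t=0$.

**E. Linear equations determine the noises and the dynamics**

*Step 5.* For small $\theta\in\mathbb R^n$, define

$$\varphi(\theta)=\langle\exp(\theta^\top e_t)\rangle,\qquad\mu(\theta)=\nabla\log\varphi(\theta),\qquad(S_\theta P)(y)=\frac{\langle P(y+e_t)\exp(\theta^\top e_t)\rangle}{\varphi(\theta)} .$$

The derivatives of $\mu$ at zero are the cumulants of $e_t$, and $\mu(0)=0$.

Let $\chi(v)$ be the vector consisting of $1$ and the powers $v_i^k$, for $1\le i\le n$ and $1\le k<p$. The operator $S_\theta$ sends $y_i^k$ to $y_i^k+k\mu_i(\theta)y_i^{k-1}$ plus lower powers of $y_i$. It is therefore invertible on the span of $\chi$, where it preserves the coefficient of each $y_i^{p-1}$.

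The difference $S_\theta F-SF$ lies in this span, and its coefficient of $y_i^{p-1}$ is $pc_i\mu_i(\theta)$. So there is a vector $\gamma(\theta)$ with

$$S_\theta\big(F-\gamma(\theta)^\top\chi\big)=SF,\qquad\gamma_{i,p-1}(\theta)=p\,c_i\,\mu_i(\theta). \tag{9}$$

Averaging $\exp(\theta^\top v_{t+1})(F-\gamma^\top\chi)(v_{t+1})$ over $e_{t+1}$ gives $\exp(\theta^\top\psi_{t+1})\varphi(\theta)SF(\psi_{t+1})=0$. Let $\bar h_t=(1,h_t^\top)^\top$, with the features used for $\mathcal N_p$. We obtain

$$\underbrace{\big\langle\bar h_t\exp(\theta^\top v_{t+1})\chi(v_{t+1})^\top\big\rangle}_{\Xi(\theta)}\gamma(\theta)=\underbrace{\big\langle\bar h_t\exp(\theta^\top v_{t+1})F(v_{t+1})\big\rangle}_{\Upsilon(\theta)} . \tag{10}$$

The matrix $\Xi(0)$ has full column rank. Indeed, a vector in its kernel defines a polynomial of degree less than $p$ that has mean zero and is uncorrelated with $h_t$. By (7), this polynomial is zero.

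Thus $\gamma=(\Xi^\top\Xi)^{-1}\Xi^\top\Upsilon$ near the origin, and all these functions are analytic there. Each derivative of $\gamma$ at zero is a rational function of finitely many observable moments, with a power of $\det(\Xi(0)^\top\Xi(0))$ as denominator. Equation (9) then gives every cumulant of $e_t$.

*Step 6.* Cumulants add over independent summands. Subtracting those of $(e_t,e_{t+1})$ from those of $(v_t,v_{t+1})$ gives all moments of $(\psi_t,\psi_{t+1})$. Subtracting those of $A\psi_t$ from those of $s_t$ gives all moments of $\omega_t$. The activations follow from $q_i=SQ_i$.

Write $q(\psi)=(q_i(\psi_i))_i$ and $Q(v)=(Q_i(v_i))_i$. We now know

$$RR^\top=\langle q(\psi_t)q(\psi_t)^\top\rangle .$$

The Cholesky factor of its leading $d\times d$ block is the top block of $R$. Its first $d$ columns then give all of $R$. Hence $x_t=R^+q(\psi_t)$ is a known polynomial of $\psi_t$, and

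$$B=\mathrm{Cov}(x_{t+1},\psi_t)\,\mathrm{Cov}(\psi_t)^{-1},\qquad b=-B\langle\psi_t\rangle . \tag{11}$$

The inverse exists by Lemma 1(a). The residual $z_t=x_{t+1}-B\psi_t-b$ is a known polynomial of $(\psi_t,\psi_{t+1})$, so its moments are known too.

Finally, set $D(s)=R^+Q(Ls)$. Averaging $D(s_t)$ over $\omega_t$ gives $R^+q(\psi_t)=x_t$. For $k\ge1$, the noise $\omega_{t+k}$ is independent of $(x_{t+k},\phi_t)$. Therefore

$$\langle D(s_{t+k})\phi_t^\top\rangle\Sigma_\phi^{-1}\phi_t=\langle x_{t+k}\phi_t^\top\rangle\Sigma_\phi^{-1}\phi_t . \tag{12}$$

**F. Sampling is the only source of error**

*Proof of Theorem 1.* PredMCA performs Steps 1–6 with time averages in place of expectations. It decides ranks by counting singular values above $T^{-1/4}$, and uses the corresponding singular subspaces as column and null spaces. The predictor $\mathbf x_{t+k|t}$ is the empirical version of the left side of (12). Fix auxiliary random numbers outside the null sets excluded above.

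Each output depends on finitely many time averages. Every summand is a polynomial in finitely many consecutive inputs, possibly multiplied by a bounded feature, so it has a finite fourth moment. By Davydov's inequality [17], the covariance of two summands is at most a constant times the product of their $L^4$ norms and the square root of the strong mixing coefficient between them. By (A4), these covariances are summable. Each average therefore has error $\mathcal O_P(T^{-1/2})$.

Singular values are Lipschitz functions of a matrix. In Step 1, those that vanish in the population are thus $\mathcal O_P(T^{-1/2})$, while the others converge to positive limits. So $n$ is correct with probability tending to one. The projector $\Pi$ is a smooth function of the matrix near its true value, because the two groups of singular values are separated.

The matrices of Step 2 are polynomial functions of the estimated $\Pi$ and the time averages. They also have error $\mathcal O_P(T^{-1/2})$, and the same argument applies to $k=1,\dots,p$. This proves (i).

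Given the correct ranks, every remaining operation is smooth near its true argument. The operations are arithmetic with nonzero denominators, projection onto a separated singular subspace, inversion or pseudoinversion at full rank, Cholesky factorization of a positive definite matrix, and the computation of normalized eigenvectors in (8). For the last, simple real eigenvalues stay simple and real under small real perturbations.

Each estimator is therefore a locally Lipschitz function of the time averages. By Methods C–E, this function returns the true value at the true moments. This proves (ii)–(iv). ∎

*Proof of the Corollary.* Apart from the recovery of $B$, $b$ and $z_t$, the form of $f$ was used only to obtain an exponential moment for $x_t$ and interior for the support of $f(x_t)$. Both are now assumed. Step 6 supplies all moments of $(x_t,x_{t+1})$, so a polynomial $f$ is obtained by least squares. Its Gram matrix is invertible because the support of $x_t$ has interior. The residual is again a polynomial of $(\psi_t,\psi_{t+1})$. ∎

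**G. Saturation reveals the mixing**

We prove Theorem 2 in three parts. The normalization (5) is not used.

*Removing the observation noise.* We use the following special case of Theorem 1 of Hälvä et al. [6], which extends [5]. Consider bounded stationary signals $g_t$ such that, for every complex vector $\eta$, the conditional mean $\langle\exp(\eta^\top g_{t+1})\mid g_t\rangle$ is not almost surely zero. If such a signal is observed in independent additive i.i.d. noise, then the law of two consecutive observations determines the law of $(g_t,g_{t+1})$ and that of the noise, up to translation.

For $g_t=A\psi_t$, this conditional mean is $H(f(x_t))$, where $H(m)=\langle\exp(\eta^\top A\psi(m+z_t))\rangle$. Either alternative in Theorem 2 makes $H$ real-analytic. The state has full support and the image of $f$ has interior, so $H(f(x_t))=0$ would force $H\equiv0$. However, if all $R_i\nu\ne0$, then $\psi(\lambda\nu+z_t)$ tends to a constant vector as $\lambda\to\infty$. So $H(\lambda\nu)$ has a nonzero limit.

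The cited theorem therefore applies, and the zero mean of $\omega_t$ fixes the translation. In particular, the input law determines $A\overline{\mathcal M}$, where $\mathcal M=\psi(\mathbb R^d)$.

*Finding the columns of $A$.* Let $\mathcal B$ be the open box $\prod_i\rho_i(\mathbb R)$. Call a coordinate *saturated* if it equals an endpoint of its interval. If a limit of points $\psi(x_k)$ has $d$ unsaturated coordinates, then $x_k$ converges by (A1), and the limit lies in $\mathcal M$. Hence $\mathcal M=\overline{\mathcal M}\cap\mathcal B$. This is a dense open subset of $\overline{\mathcal M}$ homeomorphic to $\mathbb R^d$, which determines $d$.

Let $Z$ be the set of points of $\overline{\mathcal M}$ with no neighborhood homeomorphic to $\mathbb R^d$. By the preceding paragraph, $Z$ lies in the union of the closed $(d-1)$-dimensional faces of the box.

Conversely, fix $I$ with $|I|=d-1$, and choose $\nu\ne0$ with $R_I\nu=0$. Then $R_j\nu\ne0$ for $j\notin I$. As $x$ varies, the limits of $\psi(x+\lambda\nu)$ for $\lambda\to+\infty$ fill an open face $\mathcal F_I$ parallel to the coordinates in $I$. We claim that $\mathcal F_I\subset Z$.

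Let $\mathcal U$ be the relatively open subset of $\overline{\mathcal M}$ on which the coordinates in $I$ are unsaturated, and fix $j\notin I$. Projection onto the coordinates $I\cup\{j\}$ is injective on $\mathcal U$, for the following reason. If $y_j$ is unsaturated, these coordinates determine $x$. If $y_j$ is saturated, any approximating sequence has the form $x_k=\lambda_k\nu+\mathcal O(1)$, with $\lambda_k$ tending to the infinity selected by $y_j$. This determines all coordinates outside $I$.

Suppose that a point of $\mathcal F_I$ had a neighborhood homeomorphic to $\mathbb R^d$. By invariance of domain, its projection would be interior to the projection of $\mathcal U$. This is impossible, because its $j$-th coordinate is an endpoint. The claim follows.

The direction spaces of the flat $(d-1)$-dimensional discs in $AZ$ are thus exactly the spans of $d-1$ columns of $A$. Their minimal nonzero intersections are the lines spanned by single columns. The set $AZ$ is determined by the topology of $A\overline{\mathcal M}$. So $n$ is determined, and so is $A$ up to permutation and scaling of its columns.

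*Finding the state.* Mark a second system by tildes. After an equivalence, $\tilde A=A$. The two basis pairs then have the same law, hence the same box and the same set $\mathcal M$. Put $\tau=\tilde\psi^{-1}\circ\psi$ and $\kappa_i=\tilde\rho_i^{-1}\circ\rho_i$. Then

$$\tilde R_i\tau(x)+\tilde r_i=\kappa_i(R_ix+r_i). \tag{13}$$

Choose $c\in\ker\tilde R^\top$ with no zero entry. The sum $\sum_ic_i\kappa_i(R_ix+r_i)$ is constant. Fix $i$, and for each $j\ne i$ choose $\nu_j$ with $R_j\nu_j=0$ and $R_i\nu_j=1$. Taking differences along all the vectors $\delta\nu_j$ removes every term except the $i$-th. So the difference of $\kappa_i$ of order $n-1$ vanishes for every step $\delta$. By Fréchet's theorem, a continuous function with this property is a polynomial.

Exchanging the systems shows that $\kappa_i^{-1}$ is also a polynomial. Hence $\kappa_i$ is affine, and by (13) so is $\tau$.

The pairs $(\tau(x_t),\tau(x_{t+1}))$ and $(\tilde x_t,\tilde x_{t+1})$ have the same law. Their conditional means identify the transition function, and their residuals identify the law of the process noise. Lastly, the same differencing argument shows that $1,\psi_1,\dots,\psi_n$ are linearly independent, since no $\rho_i$ is a polynomial. The transition function therefore determines $B$ and $b$. ∎

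**Table 1.** Guarantees for PredPCA [1] and for PredMCA under (A1)–(A4). The error $\sigma_x$ is given in equation (1), and $\sigma_\psi=\mathcal O(N_\psi^{-1/2})$.

| Quantity | PredPCA | PredMCA |
|---|---|---|
| System size | $N_\psi\gg N_x\gg1$ | $N_\psi>N_x\ge1$ |
| Activation | Odd, with a linear component | Inverse of an increasing polynomial |
| Error of state predictor, $B$, $\Sigma_z$ | $T^{-1/2}+\sigma_x$ | $T^{-1/2}$ |
| Error of $\Sigma_\psi$, $\Sigma_\omega$ | $T^{-1/2}+\sigma_\psi$ | $T^{-1/2}$ |
| Ambiguity of $A$ | Invertible matrix | Permutation and scaling |
| Error of $R$, activations, higher noise moments | Not estimated | $T^{-1/2}$ |
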